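# Small Majority Committees Separating a Compact Set from a Closed Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fix $n\ge2$. Let $A\subset\mathbb R^n$ be compact, let $B$ be a closed set at distance at least $\rho>0$ from $A$, and let $N$ be the size of a maximal $\rho$-separated subset of the boundary of $A$. We prove that $A$ and $B$ are separated by a committee of linear functions with $O(N^{5/4-1/(4n)}\log^{7/2}2N)$ elements, counted with multiplicity. If $\operatorname{diam}A\le R\rho$, $R\ge2$, and the boundary of $A$ is at most $d$-dimensional uniformly over locations and scales, then $O(R^d\log^{7/2}R)$ elements suffice, and the exponent $d$ is optimal for this class of sets. We also show that a closed set is separable from every closed set disjoint from it exactly when its boundary is bounded.

**Keywords:** separating committee, majority vote, infinite sets, Radon transform.

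## INTRODUCTION

A committee decision rule assigns a point of $\mathbb R^n$ to the class chosen by most of its linear voters. Throughout, $n\ge2$ is fixed, and a linear function may have a constant term or be constant.

**Definition 1.1** [1]. Linear functions $l_1,\dots,l_k$ with positive integer multiplicities $w_1,\dots,w_k$ form a *committee separating* $A$ and $B$ if

$$\sum_{i:\,l_i(x)>0}w_i>q/2\quad(x\in A),\qquad \sum_{i:\,l_i(x)<0}w_i>q/2\quad(x\in B).\tag{1.1}$$

Here $q=\sum_i w_i$ is the *number of elements* of the committee.

**Theorem 1.1** (Mazurov [1]). *Disjoint finite sets $A$ and $B$ admit a separating committee with $q\le|A\cup B|$.*

Kobylkin and Khachai extended the existence statement to certain infinite sets.

**Theorem 1.2** [2, Theorem 3.1]. *Two disjoint closed sets admit a separating committee provided that one of them is bounded and has only finitely many limit points.*

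The bounded set in this theorem is at most countable. The proof removes $t$ of its points one at a time and produces more than $n^{2t}$ elements. We consider the following question.

**Problem.** How many elements are needed to separate an arbitrary compact set $A$ from a disjoint closed set $B$?

Mere existence of such a committee follows from results on neural networks. Continuous functions vanishing at infinity are uniform limits on $\mathbb R^n$ of linear combinations of indicators of half-spaces (van Nuland [3]; see also Ito [4]).

The closest quantitative results come from the same field. Let $\rho$, $N$ and $R$ be as in the abstract. By Matoušek's discrepancy theorem [5] (see also [6]), a mixture of indicators of half-spaces with total variation $v\ge1$ is approximated within a fixed error by $O(v^{2n/(n+1)})$ of them. For a smoothed indicator of $A$, the embedding theorem of Mao, Siegel and Xu [7] gives $v=O(\sqrt{NR})$. If $A$ itself is covered by $N$ balls of radius $\rho$, a sum of bumps gives $v=O(N)$. The best bounds that we can extract from these works are thus

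$$q=O\big((NR)^{n/(n+1)}\big)\qquad\text{and}\qquad q=O\big(N^{2n/(n+1)}\big),\tag{1.2}$$

respectively. The covering number bounds of [8] use a second hidden layer. The recent rates of [9] concern continuous activations, real coefficients and integral norms.

Theorem 3.1 below replaces the exponent $2n/(n+1)$ by $5/4-1/(4n)$ for every compact $A$. In the plane this is $9/8$ in place of $4/3$. For uniformly $d$-dimensional boundaries it gives $R^d$ up to a logarithmic factor (Corollary 3.1), and this exponent cannot be lowered (Theorem 4.1). When $N$ has order $R^d$ and $0<d<n$, both bounds (1.2) are larger by a power of $R$. Theorem 4.2 identifies the weakest assumption on a single set under which the conclusion of Theorem 1.2 holds.

We use the known representation of a function by half-spaces through the Radon transform [4, 7] and random sampling of that representation, as in Barron [10]. We also use the principle that Sobolev multipliers are controlled by trace inequalities [11]. The additional idea is to choose the represented function by a fixed point argument, so that at every point of $A\cup B$ its margin exceeds the error of its own sampling.

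## DEFINITIONS AND AUXILIARY ESTIMATES

We write $D(x,t)$ for a closed ball and $\operatorname{bd}A$ for the boundary of $A$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $n$.

**Definition 2.1.** Let $A$ be compact and $B$ closed, both nonempty, and let $0<\rho\le\operatorname{dist}(A,B)$. Let $P$ be a maximal subset of $\operatorname{bd}A$ with pairwise distances at least $\rho$. Put

$$N=|P|,\quad L=\log_2 2N,\quad T=\min\Big\{N,\,1+\frac{\operatorname{diam}A}{\rho}\Big\},\quad U=\sup_{x,\ t\ge\rho}\frac\rho t\,|P\cap D(x,t)|.$$

These parameters satisfy

$$1\le N/T\le U\le 3N^{1-1/n}.\tag{2.1}$$

The middle inequality follows by taking $t=\rho$ and $t=\rho+\operatorname{diam}A$. The last follows from $|P\cap D(x,t)|\le\min\{N,(3t/\rho)^n\}$. The ratio $TU/N$ measures how unevenly $P$ is spread.

In this section and in the proof of Theorem 3.1 we rescale so that $\rho=4$. Let $m=2h+1$ be the odd one of the numbers $n,n+1$, and regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^m$. For functions on $\mathbb R^m$ put

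$$\|u\|_*=\|\nabla^hu\|_2+\|\nabla^{h+1}u\|_2 .$$

**The Radon transform.** Give $S^{m-1}\times\mathbb R$ the measure $d\theta\,dt$, where $d\theta$ is the uniform probability measure. Let $\mathcal Ru(\theta,t)$ be the integral of $u$ over the hyperplane $(\theta,x)=t$. The adjoint of $\mathcal R$ is

$$g^\sharp(x)=\int g(\theta,(\theta,x))\,d\theta .$$

We use the following standard consequences of the Fourier slice theorem and Plancherel's theorem [12]. For a suitable constant $\gamma$, the operator $\Lambda=\gamma\,\partial_t^{2h}\mathcal R$ satisfies, for $u\in C_c^\infty(\mathbb R^m)$,

$$(\Lambda u)^\sharp=u,\qquad \|\Lambda u\|_2+\|\partial_t\Lambda u\|_2\lesssim\|u\|_*,\qquad \|\partial_t^h\mathcal Ru\|_2\lesssim\|u\|_2 .\tag{2.2}$$

For bounded compactly supported $u$ and a constant $\gamma'>0$,

$$\|\mathcal Ru\|_2^2=\gamma'\iint\frac{u(x)u(y)}{|x-y|}\,dx\,dy.\tag{2.3}$$

Let $\operatorname{wd}(u)$ be the measure of the set of pairs $(\theta,t)$ whose hyperplane meets $\operatorname{supp}u$. The hyperplanes meeting a set of diameter $s$ have measure at most $s$. Since $\Lambda u$ vanishes on hyperplanes missing $\operatorname{supp}u$, the Cauchy–Schwarz inequality gives

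$$\operatorname{cost}(u):=\|\Lambda u\|_1+\|\partial_t\Lambda u\|_1\lesssim\operatorname{wd}(u)^{1/2}\|u\|_* .\tag{2.4}$$

Fix a nonnegative $k_0\in C_c^\infty(\mathbb R)$ with $k_0\ge1$ on $[-1,1]$, and let $k_1=k_0*\mathbf 1_{[0,1]}$. For $g\in L^2(S^{m-1}\times\mathbb R)$ define, with convolutions taken in $t$,

$$Sg(x)=(g*k_1)^\sharp(x)=\int\!\!\int_{(\theta,x)-1}^{(\theta,x)}(g*k_0)(\theta,s)\,ds\,d\theta.\tag{2.5}$$

Differentiation under the integral sign shows that $Sg$ is infinitely smooth. For $u\in C_c^\infty(\mathbb R^m)$ put

$$\operatorname{mult}(u)=\sup\{\|u\,Sg\|_*:\ \|g\|_2\le1\}.$$

**Definition 2.2.** A *system* $\mathcal E$ is a finite set of half-open dyadic cubes $Q\subset\mathbb R^m$ with sides $r_Q\ge1$. Its *size* and *potential* are

$$s(\mathcal E)=\sum_{Q\in\mathcal E}r_Q,\qquad p(\mathcal E)=\sup_x\sum_{Q\in\mathcal E}\frac{r_Q}{r_Q+\operatorname{dist}(x,Q)} .$$

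A function $u\in C_c^\infty(\mathbb R^m)$ with values in $[0,1]$ is *adapted* to $\mathcal E$ if

$$|\nabla^ju(x)|\lesssim\max\{r_Q^{-j}:\ x\in Q\in\mathcal E\},\qquad 1\le j\le h+1,$$

where an empty maximum is zero.

**Lemma 2.1.** *If $u$ is adapted to $\mathcal E$, then $\|u\|_*^2\lesssim s(\mathcal E)$ and $\operatorname{mult}(u)^2\lesssim1+p(\mathcal E)$.*

**Proof.** Put $\mu=\sum_{Q\in\mathcal E}r_Q^{-2h}\mathbf 1_Q$. Since $m-2h=1$, we have

$$\int\mu=s(\mathcal E),\qquad \sup_x\int\frac{\mu(y)\,dy}{|x-y|}\lesssim p(\mathcal E).$$

The first assertion follows from $|\nabla^hu|^2+|\nabla^{h+1}u|^2\lesssim\mu$.

Let $\|g\|_2\le1$, $g_1=g*k_1$ and $V=g_1^\sharp$. Then $\|g_1\|_2+\|\partial_tg_1\|_2\lesssim1$. For a test function $\varphi$ and a multi-index $\kappa$ of order $h$, (2.2) gives

$$|\langle\partial^\kappa V,\varphi\rangle|=|\langle g_1,\theta^\kappa\partial_t^h\mathcal R\varphi\rangle|\lesssim\|\varphi\|_2 .$$

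The same argument applies to $\partial_iV=(\theta_i\partial_tg_1)^\sharp$. Hence $\|V\|_*\lesssim1$.

By (2.3) and the inequality $2V(x)V(y)\le V(x)^2+V(y)^2$,

$$\int V^2\mu=\langle g_1,\mathcal R(V\mu)\rangle\lesssim\Big(p(\mathcal E)\int V^2\mu\Big)^{1/2}.$$

Thus $\int V^2\mu\lesssim p(\mathcal E)$.

Let $i\in\{h,h+1\}$ and $1\le j\le i$. The interpolation inequality for intermediate derivatives, scaled to a cube $Q$, reads

$$r_Q^{-2j}\int_Q|\nabla^{i-j}V|^2\lesssim\int_Q|\nabla^iV|^2+r_Q^{-2i}\int_QV^2 .$$

Here $r_Q^{-2i}\le r_Q^{-2h}$, and no point belongs to more than $p(\mathcal E)$ cubes of $\mathcal E$. The Leibniz rule now yields

$$\|\nabla^i(uV)\|_2^2\lesssim(1+p(\mathcal E))\|\nabla^iV\|_2^2+\int V^2\mu\lesssim1+p(\mathcal E).\qquad\square$$

The next lemma provides a smoothed indicator $\chi$ of $A$. It also provides cutoffs $\psi_\lambda$ for the regions where $P$ has more than $\lambda$ points per unit length.

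**Lemma 2.2.** *There are functions $\chi$ and $\psi_\lambda$, $\lambda=1,2,4,\dots$, in $C_c^\infty(\mathbb R^m)$ with values in $[0,1]$ such that $\chi=1$ on $A$ and $\chi=0$ on $B$. With $u_\lambda=\chi(1-\psi_\lambda)$, they satisfy*

$$\operatorname{mult}(\chi)\lesssim L\sqrt U,\qquad\operatorname{mult}(u_\lambda)\lesssim L\sqrt\lambda,\qquad\operatorname{mult}(\psi_\lambda)\lesssim L,\tag{2.6}$$

$$\|\chi\|_*+\|u_\lambda\|_*+\|\psi_\lambda\|_*\lesssim\sqrt{NL},\qquad\operatorname{wd}(\chi)\lesssim TL,\qquad\operatorname{wd}(\psi_\lambda)\lesssim N/\lambda.\tag{2.7}$$

**Proof.** *Step 1: the function $\chi$.* Let $A_1=\{x\in\mathbb R^n:\operatorname{dist}(x,A)\le2\}$. Its boundary lies within distance 6 of $P$. Fix a smooth probability density $\eta$ supported in the unit ball of $\mathbb R^n$. Fix also a smooth $\Psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$.

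For $\xi=(x,z)\in\mathbb R^n\times\mathbb R^{m-n}$ let $\delta=\sqrt{1+|z|^2}$, so that $\delta=1$ if $m=n$. Put

$$a(\xi)=\delta^{-n}\int_{A_1}\eta\Big(\frac{x-y}\delta\Big)dy,\qquad\chi=\Psi(a).$$

Then $\chi=1$ on $A$, $\chi=0$ on $B$, and $|\nabla^j\chi|\lesssim\delta^{-j}$ for $j\le h+1$. The inequality $a(\xi)\ge1/3$ forces $\delta\lesssim\operatorname{diam}A_1$ and $\operatorname{dist}(x,A_1)\le\delta$. Therefore

$$\operatorname{diam}\operatorname{supp}\chi\lesssim1+\operatorname{diam}A.\tag{2.8}$$

We claim that if a system $\mathcal E$ covers $P$ and $1/3\le a(\xi)\le2/3$, then

$$\sum\{r_Q:\ Q\in\mathcal E,\ \operatorname{dist}(\xi,Q)\le8\delta\}\ge c\,\delta\tag{2.9}$$

for some $c=c(n)>0$. Indeed, both $A_1$ and its complement fill a fixed fraction of the ball $D=D(x,\delta)\subset\mathbb R^n$. A segment with independent uniform endpoints in $D$ therefore meets $\operatorname{bd}A_1$ with probability bounded below.

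On the other hand, consider a ball $D(y,s)$. If the first endpoint is at distance $t$ from $y$, the segment meets this ball with conditional probability $\lesssim(s/t)^{n-1}$. Averaging over the first endpoint bounds the probability by a constant times $\min\{1,(s/\delta)^{n-1}\}\le s/\delta$.

The sets $\{y\in\mathbb R^n:\operatorname{dist}(y,Q)\le6\}$, $Q\in\mathcal E$, cover $\operatorname{bd}A_1$ and have diameters $\lesssim r_Q$. If such a set meets $D$, then $\operatorname{dist}(\xi,Q)\le6+2\delta\le8\delta$. The union bound proves (2.9).

*Step 2: sparse systems.* Put $C_1=\max\{17,1/c\}$. Given a system $\mathcal E$, let $\mathcal E^*$ consist of the dyadic cubes $Q$ with $r_Q\ge1$ such that

$$\sum\{r_{Q'}:\ Q'\in\mathcal E,\ r_{Q'}\le r_Q,\ \operatorname{dist}(Q,Q')\le C_1r_Q\}\ge r_Q/C_1.\tag{2.10}$$

For $\lambda\ge1$, call $\mathcal E$ *$\lambda$-sparse* if $s(\mathcal E)\le N$ and the cubes of $\mathcal E$ contained in any dyadic cube of side $t\ge1$ have total side at most $\lambda t$. For such a system,

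$$s(\mathcal E^*)\lesssim NL,\qquad p(\mathcal E^*)\lesssim\lambda L^2.\tag{2.11}$$

To prove this, fix $x$ and $t\in\{1,2,4,\dots\}$. The cubes of $\mathcal E$ with $t\le r_Q+\operatorname{dist}(x,Q)<2t$ lie in $O(1)$ dyadic cubes of side $t$. They contribute $\lesssim\min\{\lambda,N/t\}$ to the potential at $x$. Summing over $t$ gives $p(\mathcal E)\lesssim\lambda L$.

The sides occurring in $\mathcal E^*$ are at most $C_1N$, so they take $O(L)$ values. For each fixed side, a cube $Q'$ appears in (2.10) for $O(1)$ cubes $Q$. Whenever it appears,

$$r_{Q'}+\operatorname{dist}(x,Q')\lesssim r_Q+\operatorname{dist}(x,Q).$$

Thus the cubes of each fixed side contribute $\lesssim s(\mathcal E)$ to $s(\mathcal E^*)$ and $\lesssim p(\mathcal E)$ to $p(\mathcal E^*)$. This proves (2.11).

*Step 3: cutoffs.* Let $\mathcal F$ be any system. Obtain $\mathcal E$ by adding to $\mathcal F$ the unit cubes containing the points of $P$ not covered by $\mathcal F$.

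By scaling a fixed smooth function, choose $\varphi_Q\ge0$ equal to 1 within distance $16r_Q$ of $Q$ and supported within distance $17r_Q$. Put $\psi=\Psi(\sum_{Q\in\mathcal F}\varphi_Q)$.

A point $\xi$ lies in the supports of $O(1)$ functions $\varphi_Q$ for each value of $r_Q$. If $r_0$ is the least side for which it lies in one, summing a geometric series gives $|\nabla^j\psi(\xi)|\lesssim r_0^{-j}$ for $1\le j\le h+1$. The dyadic cube of side $r_0$ containing $\xi$ belongs to $\mathcal F^*$. Hence $\psi$ is adapted to $\mathcal F^*\subset\mathcal E^*$.

Suppose that a derivative of $\chi$ of positive order is nonzero at $\xi$. Then (2.9) applies. Let $Q$ be the dyadic cube containing $\xi$ with $\delta/2<r_Q\le\delta$. There are two cases.

- All cubes in (2.9) have side at most $r_Q$. Then $Q\in\mathcal E^*$.
- One of them has a larger side. Then that cube belongs to $\mathcal F$, and $\psi=1$ near $\xi$.

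By the Leibniz rule, $\chi(1-\psi)$ is adapted to $\mathcal E^*$.

*Step 4: choice of $\mathcal F$.* First take $\mathcal F=\varnothing$. Then $\psi=0$ and $\mathcal E$ is $O(U)$-sparse. Lemma 2.1 and (2.11) give the bounds for $\operatorname{mult}(\chi)$ and $\|\chi\|_*$.

Outside the closures of the cubes of $\mathcal E^*$, the function $\chi$ is locally constant. A hyperplane avoiding these closures is connected and unbounded, so it misses $\operatorname{supp}\chi$. Hence $\operatorname{wd}(\chi)\lesssim NL$. Together with (2.8), this gives $\operatorname{wd}(\chi)\lesssim TL$.

Now, for $\lambda=1,2,4,\dots$, choose $\mathcal F$ minimizing the nonnegative integer

$$\lambda\,s(\mathcal F)+\Big|P\setminus\bigcup\mathcal F\Big|,$$

and let $\psi_\lambda$ be the corresponding cutoff. Comparison with the empty system gives $s(\mathcal F)\le N/\lambda$ and $s(\mathcal E)\le N$. In particular, $\operatorname{wd}(\psi_\lambda)\lesssim N/\lambda$.

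A dyadic cube of side $t\ge1$ contains at most $\lambda t$ uncovered points, since otherwise adding it would lower the minimum. The cubes of $\mathcal F$ inside it have total side at most $t$, since otherwise replacing them by it would lower the minimum. So $\mathcal F$ is 1-sparse and $\mathcal E$ is $2\lambda$-sparse. The remaining estimates follow from Lemma 2.1 and (2.11). $\square$

Finally, we need the relative deviation inequality of Vapnik and Chervonenkis.

**Theorem 2.1** (see [13, Section 5]). *Suppose that a class of events cuts out at most $J$ subsets from any $2M$ points. Let $\pi_M$ be the empirical measure of $M$ independent points with law $\pi$. With probability at least $1/2$, all events $E$ of the class satisfy*

$$|\pi_M(E)-\pi(E)|\le2\sqrt{\max\{\pi(E),\pi_M(E)\}\,\ln(16J)/M}.$$

Solving the quadratic inequality gives

$$M|\pi_M(E)-\pi(E)|\lesssim\sqrt{M\pi(E)\ln(16J)}+\ln(16J).\tag{2.12}$$

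The class used below is semialgebraic, so the usual measurability requirements hold.

## UPPER BOUNDS FOR THE NUMBER OF ELEMENTS OF A SEPARATING COMMITTEE

**Theorem 3.1.** *Let $n\ge2$. Let $A,B\subset\mathbb R^n$ be disjoint nonempty sets, with $A$ compact and $B$ closed, and let $N,T,U$ be given by Definition 2.1. Then $A$ and $B$ are separated by a committee whose number of elements satisfies*

$$q\lesssim N^{3/4}(TU)^{1/4}\log^{7/2}2N.\tag{3.1}$$

*In particular,*

$$q\lesssim N^{5/4-1/(4n)}\log^{7/2}2N.\tag{3.2}$$

**Proof.** Bound (3.2) follows from (3.1), (2.1) and $T\le N$.

Let $\lambda$ be the largest power of two not exceeding $\sqrt{UN/T}$. By (2.1), $1\le\lambda\le U$. Write $\psi=\psi_\lambda$ and put

$$\alpha=C_2L\sqrt\lambda,\qquad\beta=C_2L\sqrt U,$$

where $C_2=C_2(n)\ge1$ is chosen in Stage 1. A further parameter $\tau\ge1$ is chosen in Stage 3, and no implied constant depends on it. The construction has four stages.

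STAGE 1 (the fixed point). Let $\Omega$ be an open ball containing the supports of $\chi$ and $\psi$, and let $X$ be the completion of $C_c^\infty(\Omega)$ in the norm $\|\cdot\|_*$. By (2.2), $\Lambda$ and $\partial_t\Lambda$ extend to bounded operators from $X$ to $L^2$. For $f\in X$ put

$$V=V_f=S\big(|\Lambda f|+|\partial_t\Lambda f|\big)\ge0,$$

$$\Theta(f)=\frac2\alpha\,u_\lambda V+2\alpha\tau\chi+\psi\Big[(2\chi-1)\Big(\frac V\beta+\beta\tau\Big)+\frac V\alpha\Big].\tag{3.3}$$

Then $\Theta(f)\in C_c^\infty(\Omega)$. For $f_1,f_2\in X$ we have $V_{f_1}-V_{f_2}=Sg$ with $\|g\|_2\lesssim\|f_1-f_2\|_*$. Since $\chi\psi=\chi-u_\lambda$, (2.6) bounds the Lipschitz constant of $\Theta$ by

$$C(n)\Big(\frac{L\sqrt\lambda}\alpha+\frac{L\sqrt U}\beta+\frac L\alpha\Big)\le\frac{3C(n)}{C_2}.$$

Fix $C_2$ so that this is at most $1/2$. Then $\Theta$ has a fixed point $f$, which lies in $C_c^\infty(\Omega)$. By (2.7) and $\alpha\le\beta$,

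$$\|f\|_*\le2\|\Theta(0)\|_*\lesssim\beta\tau\sqrt{NL}\lesssim Y,\qquad Y:=\tau L^{3/2}\sqrt{UN}.\tag{3.4}$$

From now on $V=V_f$. Define

$$W=(1-\psi)\frac V\alpha+\psi\frac V\beta+(\alpha+\beta\psi)\tau .$$

Expanding (3.3) shows that the equation $f=\Theta(f)$ is equivalent to

$$f-\frac V\alpha-\alpha\tau=(2\chi-1)W.\tag{3.5}$$

The right side equals $W$ on $A$ and $-W$ on $B$.

Where $\psi\le1/2$ we have $W\ge V/(2\alpha)+\alpha\tau$. Elsewhere $W\ge V/(2\beta)+\beta\tau/2$. By the arithmetic–geometric mean inequality and $W\ge\alpha\tau$,

$$W\ge\max\{\sqrt{V\tau},\ \tau\}\quad\text{on }\mathbb R^m.\tag{3.6}$$

STAGE 2 (the cost of $f$). We apply (2.4) to the three terms of (3.3).

For the first term, write

$$u_\lambda=u_1+\sum_{j=1}^{\log_2\lambda}(u_{2^j}-u_{2^{j-1}}).$$

The $j$th difference equals $\chi(\psi_{2^{j-1}}-\psi_{2^j})$. By Lemma 2.2, it has $\operatorname{wd}\lesssim N2^{-j}$ and $\operatorname{mult}\lesssim L2^{j/2}$. Its product with $V$ therefore has cost $\lesssim L\sqrt N\,Y$. Similarly, $\operatorname{wd}(u_1)\le\operatorname{wd}(\chi)\lesssim NL$ gives $\operatorname{cost}(u_1V)\lesssim L^{3/2}\sqrt N\,Y$. There are $O(L)$ differences, so the first term has cost

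$$\lesssim L^2\sqrt N\,Y/\alpha\lesssim L\sqrt{N/\lambda}\;Y.$$

The second term has cost

$$\lesssim\alpha\tau\sqrt{TL}\sqrt{NL}\lesssim\tau L^2\sqrt{\lambda TN}.$$

The third term is supported in $\operatorname{supp}\psi$. Its norm $\|\cdot\|_*$ is $\lesssim Y$ by (2.6), (2.7) and (3.4). Its cost is thus $\lesssim\sqrt{N/\lambda}\;Y$.

Adding these estimates and using the choice of $\lambda$, we obtain

$$\operatorname{cost}(f)\lesssim\tau L^{5/2}\Big(N\sqrt{U/\lambda}+\sqrt{\lambda TN}\Big)\lesssim\tau L^{5/2}N^{3/4}(TU)^{1/4}.\tag{3.7}$$

STAGE 3 (sampling). A *slab* is a set

$$\Sigma(\theta,s,v)=\{x\in\mathbb R^m:\ s<(\theta,x)\le s+v\},\qquad0<v\le1.$$

Put $G=\Lambda f$. Consider three families of slabs with signed densities:

1. the slabs $\Sigma(\theta,s,1)$ with density $G(\theta,s)\,d\theta\,ds$;
2. the slabs $\Sigma(\theta,s,v)$, $0<v<1$, with density $\partial_tG(\theta,s)\,d\theta\,ds\,dv$;
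3. the slabs $\Sigma(\theta,s,1)$ with density $-\alpha^{-1}\big((|G|+|\partial_tG|)*k_0\big)(\theta,s)\,d\theta\,ds$.

Attach to each slab the sign $\sigma$ of its density. The absolute values of the densities define a positive measure $\nu$ on signed slabs, of total mass $\lesssim\operatorname{cost}(f)$.

For all $\theta$ and $t$,

$$G(\theta,t)=\int_{t-1}^tG(\theta,s)\,ds+\int_0^1\!\!\int_{t-v}^t\partial_tG(\theta,s)\,ds\,dv .$$

Take $t=(\theta,x)$ and integrate over $\theta$. By (2.2), the slabs of the first two families containing $x$ have signed mass $f(x)$. Their unsigned mass is at most

$$\int\!\!\int_{(\theta,x)-1}^{(\theta,x)}(|G|+|\partial_tG|)\,ds\,d\theta\le V(x),$$

by (2.5) and the inequality $k_0\ge1$ on $[-1,1]$. The slabs of the third family containing $x$ have signed mass $-V(x)/\alpha$. Consequently,

$$\int\sigma\mathbf 1_\Sigma(x)\,d\nu=f(x)-\frac{V(x)}\alpha,\qquad\nu\{\Sigma\ni x\}\le2V(x).\tag{3.8}$$

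Let $M\ge2$ be the least integer that is not smaller than the mass of $\nu$. Complete $\nu/M$ to a probability measure $\pi$ by adding an outcome "no slab", and make $M$ independent draws. Let $\Phi=\sum_i\sigma_i\mathbf 1_{\Sigma_i}$, where the sum runs over the slabs drawn.

Apply Theorem 2.1 to the events "the slab has sign $\sigma$ and contains $x$", where $\sigma=\pm1$ and $x\in\mathbb R^m$. An arrangement of $4M$ hyperplanes has $O(M^m)$ faces, so we may take $J\lesssim M^m$. By (2.12) and (3.8), with probability at least $1/2$,

$$\Big|\Phi-f+\frac V\alpha\Big|\lesssim\sqrt{V\ln M}+\ln M\quad\text{everywhere on }\mathbb R^m.\tag{3.9}$$

The two boundary hyperplanes of a slab are disjoint, and $(\theta,s)$ has a density given $\sigma$ and $v$. Hence, almost surely, no point lies on more than $m$ of the boundary hyperplanes drawn. Fix an outcome having this property and satisfying (3.9).

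By (3.6), the right side of (3.9) is at most

$$W\Big(\sqrt{\ln M/\tau}+\ln M/\tau\Big).$$

By (3.7) and (2.1), $\ln M\lesssim L+\ln\tau$. Take $\tau=C_3L$, so that $\ln M/\tau\lesssim(1+\ln C_3)/C_3$. For a sufficiently large $C_3=C_3(n)$, the left side of (3.9) is at most $W/2$, and $\tau/2>m+1$. Put $b=\lceil\alpha\tau\rceil$. Then (3.5) and (3.6) imply

$$\Phi-b>m\ \text{ on }A,\qquad\Phi-b<-m\ \text{ on }B.\tag{3.10}$$

STAGE 4 (the committee). For each slab $\Sigma(\theta,s,v)$ drawn with sign $\sigma$, take the two linear functions

$$\sigma\big((\theta,x)-s\big),\qquad\sigma\big(s+v-(\theta,x)\big),$$

each with multiplicity one. Add the constant function $-1$ with multiplicity $2b$, and restrict all these functions to $\mathbb R^n$.

The signs of the two functions of a slab add up to $2\sigma\mathbf 1_\Sigma(x)$ unless one of them vanishes at $x$. In that case the sum differs from this value by one. Let $z(x)\le m$ be the number of functions vanishing at $x$. For $x\in A$, (3.10) gives

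$$\sum_iw_i\operatorname{sign}l_i(x)\ge2(\Phi(x)-b)-z(x)>z(x).$$

So the positive functions outnumber the negative and the vanishing ones together. The symmetric statement holds on $B$, which proves (1.1).

Finally, $q\le2M+2b$, and $b\lesssim\tau L\sqrt\lambda$ is dominated by the right side of (3.7). Substituting $\tau=C_3L$ in (3.7) gives (3.1). $\square$

**Corollary 3.1.** *In the setting of Theorem 3.1, let $0<d\le n$, $K\ge1$ and $R\ge2$. Suppose that*

$$\operatorname{diam}A\le R\rho,\qquad|P\cap D(x,t)|\le K(t/\rho)^d\quad\text{for all }x\text{ and all }t\ge\rho.\tag{3.11}$$

*Then there is a separating committee with $q\le C(n,K)\,R^d\log^{7/2}R$.*

**Proof.** We have $N\le KR^d$. If $d\ge1$, then $U\le KR^{d-1}$ and $T\le2R$. If $d<1$, then $U\le K$ and $T\le N$. In both cases $TU\le2K^2R^d$, and (3.1) gives the claim. $\square$

**Remark.** The closure of a fixed bounded Lipschitz domain satisfies (3.11) with $d=n-1$ and with $K$ independent of $\rho$. As $\rho\to0$, it is therefore separated from all points at distance at least $\rho$ by $O(\rho^{1-n}\log^{7/2}(1/\rho))$ elements. The first bound in (1.2) gives $O(\rho^{-n^2/(n+1)})$ in this case.

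## LOWER BOUNDS AND THE BOUNDEDNESS CONDITION

Two strict majorities intersect. Hence, for any $a\in A$ and $b\in B$, a separating committee has an element $l$ with $l(a)>0>l(b)$.

**Example.** On a line in $\mathbb R^n$ take $A=\{2,4,\dots,2N\}$, $B=\{1,3,\dots,2N+1\}$ and $\rho=1$. A linear function changes sign between at most one pair of consecutive points, so $q\ge2N$. Here $U\le2$, and (3.1) is exact up to its logarithmic factor.

A standard counting argument gives a similar conclusion for every $d$.

**Theorem 4.1.** *For $n\ge2$ and $0<d\le n$ there are constants $K\ge1$ and $c>0$ with the following property. For every sufficiently large $R$, there are disjoint finite sets $A,B\subset\mathbb R^n$ satisfying (3.11) for which every separating committee has at least $cR^d/\log R$ elements.*

**Proof.** Let $\rho=1$ and $\omega=2^{n/d}\ge2$. Let $j$ be the largest integer with $\sqrt n\,\omega^j\le R$. Put

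$$Z_1=\Big\{\sum_{i=0}^{j-1}e_i\omega^i:\ e_i\in\{0,1\}\Big\},\qquad Z=Z_1^n .$$

Since $\omega^i-\sum_{0\le i'<i}\omega^{i'}\ge1$, the set $Z$ is 1-separated. Its diameter is at most $R$, and $|Z|=\omega^{jd}$ has order $R^d$.

The sums formed from the digits with indices at least $i$ are $\omega^i$-separated, and the remaining digits contribute less than $\omega^i$. So an interval of length $\omega^i$ contains at most $3\cdot2^i$ points of $Z_1$. It follows that all subsets of $Z$ satisfy (3.11) with a common $K=K(n,d)$.

The sets $\{l>0\}$ cut out at most $C|Z|^n$ subsets of $Z$, where $C=C(n)$. By (1.1), committees with at most $q$ elements separate at most $(C|Z|^n)^{q+1}$ partitions $(A,Z\setminus A)$. There are $2^{|Z|}-2$ partitions with both parts nonempty. One of them therefore needs at least a constant times $|Z|/\log|Z|$ elements. $\square$

An example in [2] shows that boundedness cannot simply be dropped from Theorem 1.2. The exact condition is as follows.

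**Theorem 4.2.** *Let $n\ge2$. A closed set $A\subset\mathbb R^n$ is separable by a committee from every closed set disjoint from it if and only if $\operatorname{bd}A$ is bounded.*

**Proof.** Suppose that $\operatorname{bd}A$ is bounded, and let $B$ be closed and disjoint from $A$. If either set is empty, one constant function suffices. The exterior of a large ball is connected and misses $\operatorname{bd}A$, so it lies in $A$ or in its complement. Thus $B$ or $A$ is compact. Theorem 3.1 applies, after exchanging the two sets and changing all signs if necessary.

Now suppose that $\operatorname{bd}A$ is unbounded. Let $E$ be an affine subspace of least dimension $e$ such that $E\cap\operatorname{bd}A$ is unbounded. Every proper affine subspace of $E$ meets $\operatorname{bd}A$ in a bounded set. We can therefore choose inductively points $a_i\in E\cap\operatorname{bd}A$ with $|a_i|\to\infty$, any $e+1$ of which are affinely independent.

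Divide this sequence into consecutive blocks, the $j$th block having $j$ points. Fix a norm on the linear functions on $E$. By affine independence, there is $\varepsilon_j\in(0,1)$ such that a linear function whose absolute value is at most $\varepsilon_j$ at $e+1$ points of the $j$th block has norm at most $1/j$.

For each $a_i$ in the $j$th block choose $b_i\notin A$ with $|a_i-b_i|\le\varepsilon_j$. The set $B=\{b_i\}$ is closed and disjoint from $A$.

Assume that a committee separates $A$ and $B$, and scale its elements to have gradients of length at most one. For each index $i$ of the $j$th block, some element satisfies $l(a_i)>0>l(b_i)$, and hence $0<l(a_i)\le\varepsilon_j$. When $j>eq$, one element does so for $e+1$ indices of the block. Since the committee is finite, a single element $l$ does so in infinitely many blocks. Its restriction to $E$ then has norm zero, which contradicts $l(a_i)>0$. $\square$

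## CONCLUSIONS

In fixed dimension $n\ge2$, every compact set is separated from every disjoint closed set by a committee with $O(N^{5/4-1/(4n)}\log^{7/2}2N)$ elements. Here $N$ measures the boundary of the compact set at the scale of the gap between the two sets. Under the dimension condition (3.11), the worst-case number of elements is $R^d$ up to logarithmic factors. Without that condition, the worst-case exponent of $N$ lies between $1$ and $5/4-1/(4n)$, and we have not determined its exact value.
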